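# Expectation Games on the Unit Square Are Highly Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Godo and Marchioni showed that the existence of a Nash equilibrium in an Expectation Game with finite-valued Łukasiewicz payoffs is decidable in 2-EXPTIME, and proposed to study infinite-valued payoffs. We prove that over infinite-valued Łukasiewicz logic with rational constants the problem is $\Sigma^1_1$-complete. The lower bound holds for two players, one propositional variable per player, and a fixed pair of goals for which every finite-valued game has an equilibrium. One such game has a unique equilibrium, and that equilibrium has the Turing degree of true arithmetic. For continuous goals the problem is $\Pi^0_1$-complete.

## 1 Introduction

A player who cares about a competitor's prospects need not want to ruin him. A firm may be content to maximise its own expected profit, as long as the expected profit of its rival stays below a certain level, while the rival simply tries to earn as much as possible. Expectation Games, introduced by Godo and Marchioni [5], describe such situations in logical terms. Each player $P_i$ has a payoff formula $\varphi_i$ of finite-valued Łukasiewicz logic, and a goal $\Phi_i$ built from the expectations $\mathsf E\varphi_1,\dots,\mathsf E\varphi_n$. Equilibria may fail to exist. However, their existence can be translated into a sentence about the real field, and so can be decided in 2-EXPTIME. Among the extensions proposed in [5] are games on infinite-valued Łukasiewicz logic.

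In this work we determine how much of this result survives that extension. Our two firms have the goals
$$\Phi_1:=\mathsf E\varphi_1\wedge\Delta\big(\mathsf E\varphi_2\to\overline{\tfrac12}\big),\qquad \Phi_2:=\mathsf E\varphi_2. \tag{1}$$
We first show that every finite-valued game with these goals has an equilibrium. We then let each player choose a single number in $[0,1]$, with payoff formulas that may contain rational constants. The payoffs are continuous piecewise linear functions on the square. Nevertheless, the equilibria of such a game can be made to correspond exactly to the infinite branches of any given computable tree.

It follows that equilibrium existence is $\Sigma^1_1$-hard, and we prove a matching upper bound for arbitrary goals and any number of players. In particular, the problem has no computable translation into the theory of the reals, or even into true first-order arithmetic. If the goals are continuous, the problem is $\Pi^0_1$-complete. Hardness then holds already for the goals of the Matching Pennies example of [5].

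Earlier results on infinite-valued Łukasiewicz games are mostly positive. Marchioni and Wooldridge [11] express the existence of pure equilibria in a decidable first-order theory. Mixed equilibria for the ordinary goals $\Phi_i=\mathsf E\varphi_i$ exist by Glicksberg's theorem [4], and Kroupa and Majer [8] study finitely supported ones in constant-sum games. The logical characterisation of mixed equilibria in [1] and the NEXP-hardness result of Ianovski and Ong [7] concern finite strategy spaces. Undecidability for other kinds of infinite games goes back at least to Prasad [15], but we know of no such result in the literature on Expectation Games. The goals (1) also define a constrained game in the tradition of Debreu [2]. Existence theorems for constraints on mixed strategies usually assume strict feasibility (see, e.g., [9]), which fails in our games.

The proof borrows three ideas. Computations and tilings were written as linear equations with nonnegative unknowns in [13, 10]. Storing two counters as exponents of $2$ and $3$ is due to Minsky [12]. Obtaining $\Sigma^1_1$-hardness from a recurrence condition is due to Harel [6]. Our task is to enforce all of this through two expectations, without creating any unintended equilibrium.

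## 2 Logical Background

We write Ł$^c$ for infinite-valued Łukasiewicz logic with a constant $\overline c$ for each rational $c\in[0,1]$. We write Ł$^c_k$ for the finite-valued logic with truth values and constants $0,\frac1k,\dots,1$.

By a *PL function* we mean a continuous piecewise linear function with finitely many pieces and rational coefficients. The functions $f_\varphi$ defined by Ł$^c$-formulas are exactly the PL functions $[0,1]^m\to[0,1]$ whose pieces have integer slopes (see [1, Table 1]). Formulas without additional constants define those whose constant terms are also integers. Since equality of PL functions is decidable, a formula for a given function can be found by search.

Goals are written in the logic ŁΠ$\frac12$ [3]. The graph of the function defined by such a formula is semialgebraic over $\mathbb Q$, and a description of it can be computed from the formula. Our lower bounds use only the constant $\overline{\frac12}$ and the connectives
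$$\neg x=1-x,\qquad x\wedge y=\min(x,y),\qquad x\to y=\min(1,1-x+y),\qquad d(x,y)=|x-y|,$$
together with $\Delta$, where $\Delta x=1$ if $x=1$ and $\Delta x=0$ otherwise.

A set of natural numbers is $\Pi^0_1$ if its complement is computably enumerable. It is $\Sigma^1_1$ if it is definable by an arithmetical formula preceded by an existential quantifier over $\mathbb N^{\mathbb N}$. A *tree* is a prefix-closed set of finite sequences of natural numbers. A *branch* is an $f\in\mathbb N^{\mathbb N}$ all of whose prefixes lie in the tree. We use the following classical facts (see [16]).

- **(T1)** It is $\Sigma^1_1$-hard to determine whether a given computable tree has a branch.
- **(T2)** Some computable tree has branches, but no hyperarithmetical branch.
- **(T3)** For each computable ordinal $\alpha$, some computable tree has exactly one branch, and that branch is Turing equivalent to the iterated jump $\emptyset^{(\alpha)}$.

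Recall that $\emptyset^{(\omega)}$ is Turing equivalent to the set of true sentences of arithmetic. Throughout, $\delta_z$ is the unit mass at $z$, and $[P]$ is $1$ if $P$ holds and $0$ otherwise.

## 3 Expectation Games with Infinite Strategy Spaces

The following is the definition of [5], with $[0,1]$ in place of the finite scale.

**Definition 3.1.** An *Expectation Game on* Ł$^c$ consists of:

1. players $P_1,\dots,P_n$, who control pairwise disjoint finite sets of variables $\mathsf V_1,\dots,\mathsf V_n$;
2. for each $i$, an Ł$^c$-formula $\varphi_i$ in the variables $\bigcup_j\mathsf V_j$;
3. for each $i$, an ŁΠ$\frac12$-formula $\Phi_i$ in the atoms $\mathsf E\varphi_1,\dots,\mathsf E\varphi_n$.

A *mixed strategy* of $P_i$ is a Borel probability measure $\pi_i$ on $[0,1]^{\mathsf V_i}$. A *profile* $\pi=(\pi_1,\dots,\pi_n)$ gives the atom $\mathsf E\varphi$ the value
$$exp_\varphi(\pi)=\int f_\varphi\,d(\pi_1\times\dots\times\pi_n),$$
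and thereby gives each goal a value $\|\Phi_i\|_\pi$. The profile is an *equilibrium* if $\|\Phi_i\|_{(\pi_i',\pi_{-i})}\le\|\Phi_i\|_\pi$ for every $i$ and every mixed strategy $\pi_i'$.

Profiles carry the weak topology. An oracle *computes* $\pi$ if it computes $exp_\varphi(\pi)$ to any requested precision, uniformly in the Ł$^c$-formula $\varphi$.

**Definition 3.2.** A *capped game* is a two-player Expectation Game with the goals (1).

Thus $P_1$ obtains her expected payoff if that of $P_2$ is at most $\frac12$, and obtains $0$ otherwise. Both goals are quasiconcave and upper semicontinuous. On a finite scale they cause no difficulty.

**Theorem 3.3.** *For every $k\geq1$, every capped game on* Ł$^c_k$ *has an equilibrium.*

*Proof.* Let $A$ and $B$ be the matrices of $f_{\varphi_1}$ and $f_{\varphi_2}-\frac12$. Let $w=\min_x\max_y x^\top By$, where $x$ and $y$ range over mixed strategies. The entries of $A$ lie in $[0,1]$. A deviation $x'$ with $x'^\top By>0$ gives $P_1$ the value $0$, so it is never profitable.

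If $w>0$, take a saddle point $(x,y)$ of $B$. Then $y$ is a best response to $x$, and every strategy of $P_1$ gives her $0$ against $y$.

If $w<0$, some $x^\circ$ satisfies $x^{\circ\top}By<0$ for all $y$. The correspondence $y\mapsto\{x:x^\top By\le0\}$ has a closed graph and nonempty convex values. Mixing with $x^\circ$ shows that it is also lower hemicontinuous. By the theorems of Berge and Kakutani, there is a pair $(x,y)$ in which $y$ maximises $x^\top By$, and $x$ maximises $x^\top Ay$ subject to $x^\top By\le0$. This pair is an equilibrium.

Suppose that $w=0$, and choose $x^\circ$ with $x^{\circ\top}B\le0$. For each integer $\lambda\ge1$, let $(x_\lambda,y_\lambda)$ be a Nash equilibrium [14] of the bimatrix game $(A-\lambda B,B)$. Comparison with $x^\circ$ gives $x_\lambda^\top(A-\lambda B)y_\lambda\ge0$. Hence
$$0\le\max_j\,(x_\lambda^\top B)_j=x_\lambda^\top By_\lambda\le1/\lambda .$$
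Pass to a subsequence on which the supports $I$ of $x_\lambda$ and $J$ of $y_\lambda$ are constant and $x_\lambda$ converges to some $x$. Then $x$ is supported in $I$, and $x^\top B\le0$ with equality on $J$.

Fix one $\lambda$ in the subsequence and put $y=y_\lambda$. Then $y$ is a best response to $x$, and $x^\top By=0$. Every row in $I$ maximises $(A-\lambda B)y$. So, whenever $x'^\top By\le0$,
$$x'^\top Ay\le x'^\top(A-\lambda B)y\le x^\top(A-\lambda B)y=x^\top Ay .$$
Thus $(x,y)$ is an equilibrium. ∎

The last case works because the cap can be replaced by a finite price $\lambda$. In the games of the next section, $P_1$ can gain an amount of order $x$ while exceeding the cap by only $o(x)$, so no finite price suffices.

## 4 Encoding Trees into Games

This section proves the following result.

**Theorem 4.1.** *From a program deciding a tree $\mathcal T$, one can compute a capped game on* Ł$^c$*, with $\mathsf V_1=\{p_1\}$ and $\mathsf V_2=\{p_2\}$, that has the following property. There is a homeomorphism $f\mapsto\pi^f$ from the branches of $\mathcal T$ onto the equilibria of the game, and $f$ and $\pi^f$ are computed by the same oracles.*

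### 4.1 Tracks

It is convenient to give each player several copies of the unit interval.

**Definition 4.2.** A *track game* has strategy spaces $X=I\times[0,1]$ and $Y=J\times[0,1]$, where $I$ and $J$ are finite sets of *tracks*. It has two functions $u,v:X\times Y\to\mathbb R$ that are PL on each pair of tracks, and that are extended to probability measures by integration. A strategy $\mu$ is *feasible* against $\nu$ if $v(\mu,\nu)\le0$. A profile $(\mu,\nu)$ is *stable* if:

1. $\nu$ maximises $v(\mu,\cdot)$;
2. $\mu$ is feasible against $\nu$, and maximises $u(\cdot,\nu)$ among the feasible strategies.

We write $\mu_i$ and $\nu_j$ for the restrictions of $\mu$ and $\nu$ to single tracks, regarded as measures on $[0,1]$.

**Lemma 4.3.** *Consider a track game in which some strategy $\mu^\circ$ satisfies $v(\mu^\circ,\cdot)\le0$. One can compute a capped game on* Ł$^c$ *with one variable per player, and embeddings of $X$ and $Y$ into $[0,1]$ that are rational affine on each track, such that the equilibria are exactly the images of the stable profiles.*

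*Proof.* Place each player's tracks on $[0,1],[2,3],[4,5],\dots$, so that $X,Y\subseteq[0,\ell-1]$ for an integer $\ell$. Compute an integer Lipschitz constant $L$ for $u$ and $v$ on $X\times Y$, with respect to $\|\cdot\|_1$. Extend $u$ to $[0,\ell]^2$ by McShane's formula
$$\hat u(z)=\min_{z'\in X\times Y}\big(u(z')+L\|z-z'\|_1\big),$$
and extend $v$ likewise. The extensions are $L$-Lipschitz. By quantifier elimination for linear real arithmetic, they are PL and can be computed. Put
$$\begin{aligned}
U(x,y)&=\hat u(x,y)-(L+1)\operatorname{dist}(x,X),\\
V(x,y)&=\hat v(x,y)+(L+1)\operatorname{dist}(x,X)-(L+1)\operatorname{dist}(y,Y).
\end{aligned}$$
Extend $U$ and $V$ to $[0,\infty)^2$ by treating arguments above $\ell$ as $\ell$.

By *projecting* a point we mean moving it to the least nearest point of $X$, or of $Y$. Whatever the opponent does, projecting $x\notin X$ strictly increases $U$ and strictly decreases $V$. Projecting $y\notin Y$ strictly increases $V$.

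Let $D$ be a common denominator of the slopes of $U$ and $V$. Choose an integer $N\ge\ell$ such that $D|U|<N/2$ and $D|V|<N/2$ everywhere. The functions
$$\tfrac12+\tfrac DN\,U(Np_1,Np_2),\qquad \tfrac12+\tfrac DN\,V(Np_1,Np_2) \tag{2}$$
have integer slopes and values in $(0,1)$. Let $\varphi_1$ and $\varphi_2$ define them, and embed $X$ and $Y$ by division by $N$. The goal $\Phi_1$ is positive and strictly increasing in the expectation of $U$ when the expectation of $V$ is at most $0$. Otherwise it is zero.

Let $(\mu,\nu)$ be an equilibrium. Then $\nu$ is concentrated on $Y$, since otherwise $P_2$ would gain by projecting it. So $\mu^\circ$ gives $P_1$ a positive value, which forces $V(\mu,\nu)\le0$. Now $\mu$ is concentrated on $X$, since otherwise $P_1$ would gain by projecting it. Hence the profile is stable.

Conversely, a profitable deviation from a stable profile would remain profitable after projection, contradicting stability. ∎

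### 4.2 Computations as Linear Equations

A *transducer* $\mathcal M$ has a finite set of states $Q$, an initial state $q_0$, a finite alphabet $\Gamma\supseteq\{0,1\}$, and a set of transitions $R\subseteq Q\times\Gamma$. Each transition $r=(\mathrm{src}(r),\mathrm{in}(r))$ has a next state $\mathrm{tgt}(r)\in Q$ and an output letter $\mathrm{out}(r)\in\Gamma$. Reading from left to right, $\mathcal M$ defines a partial map on $\Gamma^{\mathbb N}$.

A word $b\in\{0,1\}^{\mathbb N}$ is *immortal* if $\mathcal M^t(b)$ is defined for every $t$. In that case, let $r_b(a,t)$ be the transition used at position $a$ when $\mathcal M$ reads $\mathcal M^t(b)$, for $a,t\geq0$. It depends only on $t$ and $b_0,\dots,b_a$. The next simulation is standard.

**Lemma 4.4.** *Given a deterministic Turing machine with a one-way infinite tape, one can compute a transducer for which $b$ is immortal if and only if the machine, started with $b$ on its tape, never halts.*

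*Proof.* We may assume that the head never tries to leave the tape. Write a configuration as an infinite word $c$, with the state attached to the scanned symbol. Its successor is given by a local rule $c'_a=h(c_{a-1},c_a,c_{a+1})$, where $c_{-1}$ is a new symbol $\#$. Set $h(\cdot,\#,\cdot)=\#$.

On a word beginning with $0$ or $1$, the transducer outputs $\#$ followed by the corresponding initial configuration. On a word $w$ beginning with $\#$, it outputs $h(w_{a-2},w_{a-1},w_a)$ at position $a$, where $w_{-2}=w_{-1}=\#$. It has no transition on a letter carrying the halting state. In both modes it needs to remember at most two letters.

As long as it is defined, $\mathcal M^{t+1}(b)$ is $\#^{t+1}$ followed by the configuration at time $t$. The claim follows. ∎

We now describe immortal words by equations between finite signed measures on $[0,1]$. An *affine operator* is a finite sum $A=\sum_l c_l\,(g_l)_*$. Here $c_l\in\mathbb Q$, and $(g_l)_*$ is the push-forward along a rational affine map $g_l:[0,1]\to[0,1]$, which may be constant. These operators are closed under sums and composition. To such an operator we associate the PL function
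$$H_A(x,y)=\sum_l c_l\max\big(0,\,2x-g_l(y)\big).$$

**Lemma 4.5.** *For affine operators $A_j$ and finite measures $\nu_j$, we have $\sum_jA_j\nu_j=0$ if and only if $\sum_j\int H_{A_j}(x,y)\,d\nu_j(y)=0$ for all $x\in[0,1]$.*

*Proof.* Let $\sigma=\sum_jA_j\nu_j$. The sum of the integrals equals
$$\int\max(0,2x-y)\,d\sigma(y)=\int_0^{2x}\sigma([0,t])\,dt .$$
It vanishes identically if and only if the right-continuous function $t\mapsto\sigma([0,t])$ vanishes on $[0,2)$. This holds if and only if $\sigma=0$. ∎

We need three operators:
$$S=\tfrac12\,(y\mapsto y/2)_*,\qquad T=\tfrac12\,(y\mapsto y/3)_*,\qquad C=(y\mapsto1)_* .$$
The operators $S$ and $T$ commute and have norm $\frac12$ in total variation. So $1-S$ and $1-T$ have the inverses $\sum_aS^a$ and $\sum_tT^t$. The measure $S^aT^t\delta_1$ is an atom of mass $2^{-a-t}$ at the point $2^{-a}3^{-t}$, and these points are pairwise distinct.

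Given $\mathcal M$, the *data tracks* are $*$, $0$, $1$, and one track for each $r\in R$. Consider the following system for a probability measure $\nu$ on the data tracks:
$$\nu_*=C\nu_*, \tag{E1}$$
$$(1-T)\Big(\sum_{\mathrm{src}(r)=q}\nu_r-S\sum_{\mathrm{tgt}(r)=q}\nu_r\Big)=[q=q_0]\,\nu_*\qquad(q\in Q), \tag{E2}$$
$$\sum_{\mathrm{in}(r)=\gamma}\nu_r-T\sum_{\mathrm{out}(r)=\gamma}\nu_r=[\gamma=0]\,\nu_0+[\gamma=1]\,\nu_1\qquad(\gamma\in\Gamma). \tag{E3}$$
For an immortal word $b$, define a probability measure $\nu^b$ by
$$\nu^b_*=\tfrac17\delta_1,\qquad \nu^b_i=\tfrac17\sum_{a:\,b_a=i}S^a\delta_1\quad(i=0,1),\qquad \nu^b_r=\tfrac17\sum_{(a,t):\,r_b(a,t)=r}S^aT^t\delta_1 .$$

**Lemma 4.6.** *Each $\nu^b$ solves* (E1)–(E3). *Every solution $\nu$ satisfies $\nu_0+\nu_1=\frac17\sum_aS^a\delta_1$. If, moreover, $\nu_0$ and $\nu_1$ have no common atom, then $\nu=\nu^b$ for an immortal word $b$.*

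*Proof.* Let $\nu$ be a solution. By (E1), $\nu_*=c\delta_1$ for some $c\ge0$. Summing (E2) over $q$ and (E3) over $\gamma$ gives
$$\sum_r\nu_r=c\sum_{a,t}S^aT^t\delta_1,\qquad \nu_0+\nu_1=c\sum_aS^a\delta_1 .$$
The total mass is $c+4c+2c$, so $c=\frac17$. Since the measures are nonnegative, we can write
$$\nu_r=\tfrac17\sum_{a,t}w_r(a,t)\,S^aT^t\delta_1,\qquad \nu_i=\tfrac17\sum_a\beta_i(a)\,S^a\delta_1,$$
where $w(a,t)$ is a probability vector on $R$ and $\beta(a)$ is a probability vector on $\{0,1\}$.

Apply $(1-T)^{-1}$ to (E2) and compare atoms. For measures of this form, (E2) and (E3) say exactly the following.

- The distribution of $\mathrm{src}$ under $w(a,t)$ is the point mass at $q_0$ if $a=0$. Otherwise it is the distribution of $\mathrm{tgt}$ under $w(a-1,t)$.
- The distribution of $\mathrm{in}$ under $w(a,t)$ is $\beta(a)$ if $t=0$. Otherwise it is the distribution of $\mathrm{out}$ under $w(a,t-1)$.

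These conditions hold for $\nu^b$, which proves the first claim.

If $\nu_0$ and $\nu_1$ have no common atom, each $\beta(a)$ is the point mass at a bit $b_a$. A transition is determined by its source and its input. So, by induction on $a+t$, every $w(a,t)$ is a point mass. The two conditions then say that these transitions form the successive runs of $\mathcal M$ starting from $b$. ∎

### 4.3 The Game

Write each equation $e$ of the system as $\sum_jA_{ej}\nu_j=0$, where $j$ ranges over the data tracks. Define
$$K(x,y)=\max\big(0,\min(y,\,x-y)\big),\qquad G(x,y)=\max\big(0,\min(2x-y,\,2y-x)\big).$$
We have $G(2^{-a},2^{-a'})>0$ if and only if $a=a'$. We have $K(x,y)>0$ if and only if $0<y<x$. For every finite nonnegative measure $\sigma$,
$$0\le\int K(x,y)\,d\sigma(y)\le x\,\sigma\big((0,x)\big)=o(x)\qquad\text{as }x\to0. \tag{3}$$

Player $P_2$ has the data tracks and three *control tracks* $+$, $-$, $g$. Player $P_1$ has a track $s$, two tracks $0$ and $1$, and a *test track* $(e,\varepsilon)$ for each equation $e$ and each $\varepsilon\in\{1,-1\}$. In the tables, $x$ and $y$ are the positions of $P_1$ and $P_2$ on their tracks.

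| $v$ | data track $j$ | track $\pm$ | track $g$ |
|---|---|---|---|
| track $s$ | $[j=1]\,K(x,y)$ | $\mp H_C(y,x)$ | $K(x,y)$ |
| track $i\in\{0,1\}$ | $0$ | $\pm H_{1-S}(y,x)$ | $0$ |
| track $(e,\varepsilon)$ | $\varepsilon H_{A_{ej}}(x,y)$ | $0$ | $1$ |

| $u$ | data track $j$ | control tracks |
|---|---|---|
| track $s$ | $x$ | $x+1$ |
| track $i\in\{0,1\}$ | $-[j=1-i]\,G(x,y)$ | $0$ |
| track $(e,\varepsilon)$ | $0$ | $0$ |

For any $b\in\{0,1\}^{\mathbb N}$, let $\mu^b$ be the strategy of $P_1$ with no mass on the test tracks and with
$$\mu^b_s=\tfrac13\delta_0,\qquad \mu^b_i=\tfrac13\sum_{a:\,b_a=i}S^a\delta_1\quad(i=0,1).$$
We have $K(0,\cdot)=0$ and $(1-S)(\mu_0^b+\mu_1^b)=C\mu_s^b$. Therefore
$$v(\mu^b,\cdot)\equiv0. \tag{4}$$
In particular, the hypothesis of Lemma 4.3 holds.

**Proposition 4.7.** *The stable profiles of this track game are exactly the pairs $(\mu^b,\nu^b)$ in which $b$ is immortal and has infinitely many ones.*

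*Proof.* Let $b$ be such a word. By (4), $P_2$ is indifferent and $\mu^b$ is feasible. Also $u(\mu^b,\nu^b)=0$. For $x>0$,
$$v((s,x),\nu^b)=\int K(x,y)\,d\nu_1^b(y)>0\iff b_a=1\text{ for some }a\text{ with }2^{-a}<x. \tag{5}$$
So $v(\cdot,\nu^b)$ is positive at every point $(s,x)$ with $x>0$. By the table and Lemmas 4.5 and 4.6, it is zero at all other points of $X$. A feasible strategy is therefore concentrated on those other points, where $u(\cdot,\nu^b)\le0$. Hence the profile is stable.

Conversely, let $(\mu,\nu)$ be stable.

*Step 1: the form of $\mu$.* For every $z\in Y$ we have $v(\mu,z)\le v(\mu,\nu)\le0$. On track $g$ this reads
$$\mu(\text{test tracks})+\int K(x,y)\,d\mu_s(x)\le0\qquad\text{for all }y\in[0,1].$$
So the test tracks have no mass, and $\mu_s((y,1])=0$ for every $y>0$. Thus $\mu_s=c\delta_0$ for some $c$.

The inequalities on tracks $+$ and $-$, together with Lemma 4.5, give $(1-S)(\mu_0+\mu_1)=c\delta_1$. The total mass is then $c+2c$. Hence
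$$\mu_s=\tfrac13\delta_0,\qquad \mu_0+\mu_1=\tfrac13\sum_aS^a\delta_1,\qquad v(\mu,\cdot)\equiv0 .$$

*Step 2: $v(z,\nu)\ge0$ for every $z\in X$.* Suppose that $v(z,\nu)=-\eta<0$. Put
$$F(x)=\int K(x,y)\,d(\nu_1+\nu_g)(y),$$
which is $o(x)$ by (3). Let $\mu^{(x)}$ be obtained from $\mu$ by moving its atom at $(s,0)$ to $(s,x)$. Since $H_C(y,x)$ does not depend on $x$,
$$v(\mu^{(x)},\nu)=F(x)/3,\qquad u(\mu^{(x)},\nu)=u(\mu,\nu)+x/3 .$$
For small $x>0$, let $\theta=F(x)/\eta\in[0,1]$ and $\mu'=(1-\theta)\mu^{(x)}+\theta\delta_z$. Then $v(\mu',\nu)\le F(x)/3-F(x)\le0$, so $\mu'$ is feasible. Moreover,
$$u(\mu',\nu)\ge u(\mu,\nu)+x/3-2\theta\max|u| .$$
Since $\theta=o(x)$, this exceeds $u(\mu,\nu)$ for small $x>0$, contradicting stability.

*Step 3: the control tracks are unused.* The function $v(\cdot,\nu)$ is nonnegative and has integral $0$ under $\mu$. So it vanishes at the atom $(s,0)$, and the pure strategy $(s,0)$ is feasible. Let $\kappa$ be the mass of $\nu$ on the control tracks, and let
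$$\Lambda=\sum_{i=0,1}\iint G(x,y)\,d\mu_i(x)\,d\nu_{1-i}(y)\ge0 .$$
Stability gives
$$\kappa=u((s,0),\nu)\le u(\mu,\nu)=\kappa/3-\Lambda .$$
Hence $\kappa=\Lambda=0$ and $u(\mu,\nu)=0$.

*Step 4: both strategies encode the same immortal word.* Now $\nu$ is concentrated on the data tracks. Apply Step 2 on the tracks $(e,1)$ and $(e,-1)$. By Lemma 4.5, $\nu$ satisfies every equation $e$. By Lemma 4.6, $\nu_0+\nu_1=\frac17\sum_aS^a\delta_1$.

Fix $a$, and choose $i$ with $\mu_i(\{2^{-a}\})>0$. Since $\Lambda=0$, we have $\nu_{1-i}(\{2^{-a}\})=0$. Thus $\nu_i(\{2^{-a}\})>0$, and $\Lambda=0$ now gives $\mu_{1-i}(\{2^{-a}\})=0$. Set $b_a=i$.

Then $\mu=\mu^b$, and $\nu_0$ and $\nu_1$ have no common atom. By Lemma 4.6, $b$ is immortal and $\nu=\nu^b$.

*Step 5: the word has infinitely many ones.* For $x>0$ we have $u((s,x),\nu)=x>u(\mu,\nu)$. So $(s,x)$ is not feasible. By (5), there is an $a$ with $b_a=1$ and $2^{-a}<x$. Since $x>0$ is arbitrary, $b$ has infinitely many ones. ∎

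**Example 1.** Let $\mathcal M$ have one state, copy the letter $0$, and have no transition on $1$. Its only immortal word is $000\cdots$, so the capped game given by Lemma 4.3 has no equilibrium. The same formulas define a game on Ł$^c_k$ whenever $k$ is a common denominator of their constants. By Theorem 3.3, every one of these discretisations has an equilibrium.

**Example 2.** Let $\mathcal M$ have one state and copy both letters. Every word is immortal, and $(\mu^b,\nu^b)$ is an equilibrium exactly when $b$ has infinitely many ones. So the set of equilibria need not be closed.

*Proof of Theorem 4.1.* The map $f\mapsto b(f)=0^{f(0)}1\,0^{f(1)}1\cdots$ is a homeomorphism from $\mathbb N^{\mathbb N}$ onto the words with infinitely many ones. It is computable in both directions.

Take a Turing machine that decodes $f(0),f(1),\dots$ from its tape, using a second layer of the tape as workspace. Let it halt as soon as the sequence decoded so far is not in $\mathcal T$. Apply Lemma 4.4, build the track game, and apply Lemma 4.3. By Proposition 4.7, the equilibria are exactly the embedded profiles $\pi^f=(\mu^{b(f)},\nu^{b(f)})$, where $f$ is a branch of $\mathcal T$.

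The immortal words form a closed, hence compact, subset of $\{0,1\}^{\mathbb N}$. The map $b\mapsto(\mu^b,\nu^b)$ is injective on this set. A finite prefix of $b$ determines, effectively, all atoms except a set whose total mass is as small as we wish. So this map is a homeomorphism onto its image, and $f$ computes $\pi^f$.

Conversely, take a formula in $p_1$ that defines a narrow tent around the point $2^{-a}$ of track $1$, avoiding all other possible atoms. Its expectation is $0$ if $b_a=0$, and a known positive rational if $b_a=1$. So any oracle that computes $\pi^f$ also computes $f$. ∎

Facts (T2) and (T3) now give the following.

**Corollary 4.8.** *Among the capped games on* Ł$^c$ *with one variable per player:*

1. *some game has equilibria, but none that is computed by a hyperarithmetical oracle;*
2. *for each computable ordinal $\alpha$, some game has exactly one equilibrium, and that equilibrium has the Turing degree of $\emptyset^{(\alpha)}$.*

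## 5 Complexity

**Definition 5.1.** Non-Emptiness is the problem of determining whether a given Expectation Game has an equilibrium.

For the upper bounds, we equip mixed strategies with the Kantorovich distance induced by $\|\cdot\|_1$. This makes each space of mixed strategies compact. It has computable finite $\varepsilon$-nets consisting of *rational* strategies, by which we mean those with finitely many rational atoms and rational weights. The map
$$exp(\pi)=\big(exp_{\varphi_1}(\pi),\dots,exp_{\varphi_n}(\pi)\big)$$
has a computable Lipschitz constant.

A *code* for a profile is a sequence of rational profiles that converges to it, with terms $l$ and $l+1$ at distance at most $2^{-l}$. Codes can be regarded as elements of $\mathbb N^{\mathbb N}$, and being a code is an arithmetical condition.

**Theorem 5.2.** *Non-Emptiness for Expectation Games on* Ł$^c$ *is $\Sigma^1_1$-complete. It remains so for capped games with one variable per player.*

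*Proof.* Hardness follows from Theorem 4.1 and (T1).

For the upper bound, regard each goal as a function on $[0,1]^n$, and let
$$Z_i=\{(z,z')\in[0,1]^{2n}:\Phi_i(z')>\Phi_i(z)\}.$$
By quantifier elimination, we can write $Z_i$ as a finite union of sets of the form $\{P=0,\,Q_1>0,\dots,Q_m>0\}$, with rational polynomials. For $l\ge1$, let $h_{i,l}$ be the minimum, over these finitely many sets, of
$$|P|+\sum_j\max(0,\,1/l-Q_j).$$
Each $h_{i,l}$ is nonnegative and has a computable Lipschitz constant on the cube. The set $Z_i$ is the union over $l$ of the zero sets of these functions.

Consequently, $\pi$ is an equilibrium if and only if, for all $i$ and $l$,
$$\min_{\pi_i'}\;h_{i,l}\big(exp(\pi),\,exp(\pi_i',\pi_{-i})\big)>0 .$$
The minimum is attained, by compactness. Using the finite nets, it can be computed to any precision from a code for $\pi$. Being a code for an equilibrium is therefore an arithmetical condition, and the existence of such a code is $\Sigma^1_1$. ∎

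The discontinuity introduced by $\Delta$ is needed for this degree of complexity, but not for undecidability. Call a goal *continuous* if it defines a continuous function on $[0,1]^n$. By Tarski's theorem, this property is decidable.

**Theorem 5.3.** *Non-Emptiness for Expectation Games on* Ł$^c$ *with continuous goals is $\Pi^0_1$-complete. It remains so for two players, one variable per player, and the goals*
$$\Phi_1:=\neg d(\mathsf E\varphi_1,\mathsf E\varphi_2),\qquad \Phi_2:=d(\mathsf E\varphi_1,\mathsf E\varphi_2).$$

*Proof.* By Tarski's theorem, we can compute a modulus of continuity for each goal. Using the finite nets, we can then compute the number
$$\min_\pi\,\max_i\,\max_{\pi_i'}\big(\|\Phi_i\|_{(\pi_i',\pi_{-i})}-\|\Phi_i\|_\pi\big)\ge0$$
to any precision. An equilibrium exists if and only if this number is zero. That is a $\Pi^0_1$ condition.

For hardness, take a Turing machine and its transducer from Lemma 4.4. Add the equation $\nu_1=0$ to (E1)–(E3). By Lemma 4.6, the enlarged system has a solution if and only if the machine never halts on $000\cdots$. This is a $\Pi^0_1$-complete question.

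This time the data tracks belong to $P_1$. Place them on $[0,1],[2,3],\dots$, with union $X\subseteq[0,\ell-2]$, and put $x_+=\ell-1$ and $x_-=\ell$. Each equation $e$ states that a sum of terms $c\,g_*\nu_j$ vanishes. For each term, define $\hat g:[0,\ell]\to[0,2]$ to agree with $g$ on track $j$, to equal $2$ on the other tracks and at $x_\pm$, and to be linear in the gaps. For $x\in[0,\ell]$ and $y\in[0,1]$, let
$$W_e(x,y)=\sum_{\text{terms of }e}c\,\max\big(0,\,2y-\hat g(x)\big),\qquad W_\pm(x,y)=\pm\min\big(y,\ \operatorname{dist}(x,X\cup\{x_\mp\})\big).$$
List these functions as $W_0,\dots,W_{m-1}$. All of them vanish at $y=0$. So the rule
$$W(x,y)=W_l\big(x,\,1-|y-2l-1|\big)\qquad\text{for }2l\le y\le2l+2$$
defines a PL function on $[0,\ell]\times[0,2m]$. Extend it to $[0,\infty)^2$ by treating larger arguments as $\ell$ and $2m$, respectively. It has two properties.

- $W(x_+,\cdot)\ge0\ge W(x_-,\cdot)$. Hence, against any strategy, some mixture of $x_+$ and $x_-$ gives $W$ expectation $0$.
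- $W(\mu,\cdot)\equiv0$ if and only if $\mu$ is concentrated on $X$ and solves the enlarged system. Indeed, $W_+$ and $W_-$ together test concentration on $X$, and Lemma 4.5 then applies to each $W_e$.

As in (2), choose $D$ and $N\ge\max(\ell,2m)$ so that $\frac12+\frac DNW(Np_1,Np_2)$ is defined by a formula $\varphi_1$. Let $\varphi_2:=\overline{\frac12}$. Then $P_1$ minimises $|W(\mu,\nu)|$, and $P_2$ maximises it.

At an equilibrium, the first property forces $W(\mu,\nu)=0$. Since $P_2$ cannot improve, $W(\mu,\cdot)\equiv0$. Conversely, any such $\mu$ forms an equilibrium with any $\nu$. By the second property, the game has an equilibrium if and only if the machine never halts. ∎

## 6 Extensions and Future Work

The rational constants in the payoff formulas of Theorem 4.1 can be removed at the cost of a second variable $q$ for $P_2$. Let $k$ be a common denominator of the constants, and replace each constant $j/k$ by the truncated sum $\min(1,jq)$. Then subtract $L|kq-1|$ from $P_2$'s payoff and truncate at $0$, where the integer $L$ exceeds the Lipschitz constant of that payoff in $q$. The original payoff is positive, so every choice $q\ne1/k$ is strictly dominated. The equilibria are therefore the old ones, with $q=1/k$.

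The number of players cannot be reduced. A single player can attain exactly the expectations in $[\min f_{\varphi_1},\max f_{\varphi_1}]$. The existence of an equilibrium is then a sentence about the real field, and is decidable.

Two questions remain. The first is whether $\Sigma^1_1$-hardness holds with one variable per player and no additional constants in the payoff formulas. The second is to classify fixed pairs of goals. On Ł$^c$, the ordinary goals make Non-Emptiness trivial, the Matching Pennies goals make it $\Pi^0_1$-complete, and the goals (1) make it $\Sigma^1_1$-complete. We do not know whether any pair makes it both nontrivial and decidable.
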